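# A Sharp Stability Threshold for Distributed Online Newton Steps in Sensor Estimation Over Time-Varying Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Wu and Tian stated a logarithmic regret bound for a distributed online Newton step algorithm, in which network imbalance and conditioning affect only the constant. We show that these two quantities decide whether the method learns at all. We consider sensors that measure one fixed parameter with bounded independent noise. The bounded regressors of each sensor have a limiting second-moment matrix of condition number at most $\kappa$. For every network whose effective agent weights have limiting distributions, we define an explicit number $\rho$. For the unprojected algorithm with exact Hessians, the worst-case exponent of the expected regret is exactly $\max\{0,1+2\rho\}$. For the original algorithm on a periodic network, $\rho>0$ yields periodic regressors on which the regret is almost surely not sublinear, which disproves the stated bound. If $\rho<0$, its expected regret is logarithmic for periodic regressors, a large enough gain and a suitable small ellipsoidal decision set around the parameter. The lower bounds require dimension at least three, or two agents in dimension two.

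**INDEX TERMS** Distributed online optimization, online Newton step, regret lower bound, time-varying unbalanced digraphs, Kantorovich inequality.

## I. INTRODUCTION

The online Newton step [2] has logarithmic regret for exp-concave losses. A cheap way to distribute it is to keep each Newton matrix private and average only the decisions. Wu and Tian [1] proposed such an algorithm for time-varying unbalanced digraphs and stated an $O(\log T)$ regret bound. More recently, Qiu, Zhang and Wan [3] obtained $O(\log^2T)$ regret for the global loss on fixed undirected graphs, with a nearly matching lower bound. Their agents gossip gradients, so their Newton matrices nearly agree.

Row-stochastic averaging gives the agents unequal influence. The correction used in [1] comes from Mai and Abed [4] and Li, Lü and Huang [5]. Liang, Song and Yuan [6] pointed out that on time-varying graphs the influence depends on future graphs, so it cannot be estimated from the past. The resulting bias matters when agents prefer different minimizers. Private adaptive step sizes cause a similar bias [7]. Neither objection covers sensor estimation, the first application in [1], where all expected losses have a common minimizer.

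With exact Hessians, the method becomes a form of diffusion recursive least squares [8]. The closest earlier result is due to Liu and Li [9, Theorem 2.3]. On a fixed network in dimension greater than one, they construct data on which the mean-square error is unbounded, although the smallest eigenvalue of every agent's information matrix tends to infinity. That theorem gives no threshold or rate. Xie, Zhang and Guo [10] obtain convergence by also exchanging the matrices.

We study data with convergent second moments, which are harmless to the exact-Hessian method on fixed networks. The constant in [1, Theorem 3] multiplies a measure of imbalance by the Kantorovich–Schweitzer constant of the Newton matrices. We determine how these two quantities actually interact.

- Theorem 1 gives the exact worst-case regret exponent of the exact-Hessian method, network by network. It covers periodic networks and almost every realization of stationary ergodic switching, under the usual connectivity assumption.
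- Theorem 2 shows that the same threshold governs the algorithm of [1] on periodic networks. Its positive half is local, in that the decision set must be a suitable small ellipsoid. Its negative half holds for every compact convex decision set with the parameter in its interior.
- Corollary 1 shows that if each effective weight varies by a factor of at most $\chi$, then $\rho<0$ whenever
$$\Big(\frac{\chi-1}{\chi+1}\Big)^2+\Big(\frac{\kappa-1}{\kappa+1}\Big)^2<1,$$
and that this circle cannot be enlarged.

The lower bounds need dimension at least three, or two agents in dimension two. They concern these two methods, rather than all algorithms.

The circle is analogous to the conditions of Strang [11] and Gustafson [12] for a product of two positive matrices to have positive symmetric part. Our matrix problem concerns the spectrum of a sum of such products, and requires an optimized metric. The almost sure non-convergence proof adapts the arguments of Pemantle [13] and Brandière and Duflo [14].

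Section II fixes the model, Section III proves the results, Section IV works out a two-sensor example, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATION

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|v\|_G^2=v^TGv$. The projection onto $\mathcal X$ in the norm $\|\cdot\|_H$ is $\Pi^H_{\mathcal X}$. The letters $c,C$ denote positive constants that do not depend on time and may change between lines.

Let $S(\kappa)=(\kappa+1)^2/(4\kappa)$, abbreviated to $S$. The Kantorovich inequality [15] states that if $K\succ0$ and $\operatorname{cond}(K)\le\kappa$, then
$$(v^TKv)(v^TK^{-1}v)\le S(\kappa)\|v\|^4. \tag{1}$$

### B. DISTRIBUTED ESTIMATION PROBLEM

There are $n\ge2$ agents and an unknown $\theta$ in a closed convex set $\mathcal X\subseteq\mathbb R^m$. After choosing $x_i(t)\in\mathcal X$, agent $i$ receives the loss
$$f_{t,i}(x)=\tfrac12\big(d_i(t)-\phi_i(t)^Tx\big)^2,\qquad d_i(t)=\phi_i(t)^T\theta+b_i(t).$$
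The initial points $x_i(1)$ are deterministic.

*Assumption 1:* The noises $b_i(t)$ are independent, identically distributed and bounded, with mean zero and variance one.

*Assumption 2:* The regressors $\phi_i(t)$ are deterministic and bounded. Moreover, $\frac1t\sum_{s\le t}\phi_i(s)\phi_i(s)^T\to K_i\succ0$, with $\operatorname{cond}(K_i)\le\kappa$. We call such regressors *$\kappa$-admissible*.

As in [1], the regret is
$$R_T=\sum_{t\le T}\sum_i f_{t,i}(x_i(t))-\min_{x\in\mathcal X}\sum_{t\le T}\sum_i f_{t,i}(x).$$
With $e_i(t)=x_i(t)-\theta$, it equals
$$R_T=\frac12\sum_{t,i}\big(\phi_i(t)^Te_i(t)\big)^2-\sum_{t,i}b_i(t)\phi_i(t)^Te_i(t)+Y_T. \tag{2}$$
The second sum is a martingale. The term $Y_T\ge0$ is the advantage of the best fixed decision over $\theta$. It is at most half the squared norm of the projection of the noise vector onto a fixed subspace of dimension at most $m$. Hence $\mathbb EY_T\le m/2$.

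### C. COMMUNICATION NETWORK

*Assumption 3:* The deterministic matrices $A(t)=[a_{ij}(t)]$, $t\ge0$, are row-stochastic with positive diagonals. Their positive entries are at least some $\gamma>0$. For some $B$, the union of any $B$ consecutive communication graphs is strongly connected.

Let $A(t:s)=A(t-1)\cdots A(s)$, with $A(s:s)=I$. The following is standard.

*Lemma 1 ([16]; see also [1, Lemma 3]):* Under Assumption 3, there are stochastic vectors $\pi(t)$, with entries bounded away from zero, and $\lambda\in(0,1)$ such that
$$\pi(t)^T=\pi(t+1)^TA(t),\qquad |[A(t:s)]_{ij}-\pi_j(s)|\le C\lambda^{t-s}.$$

Define
$$\hat e_i(t)=\sum_ja_{ij}(t)e_j(t),\qquad \bar e(t)=\sum_i\pi_i(t)e_i(t),\qquad |e(t)|=\max_i\|e_i(t)\|,$$
and let $u_i(t)=e_i(t+1)-\hat e_i(t)$ be the local step. Unrolling this definition and using Lemma 1 gives, for $t\ge s$,
$$\bar e(t+1)=\bar e(t)+\sum_i\pi_i(t+1)u_i(t), \tag{3}$$
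$$\|e_i(t)-\bar e(t)\|\le C\lambda^{t-s}|e(s)|+C\sum_{l=s}^{t-1}\lambda^{t-l}\max_j\|u_j(l)\|. \tag{4}$$

## III. MAIN RESULTS

### A. THE ALGORITHMS AND THE EXPONENT

Put $y_i(t)=\sum_ja_{ij}(t)x_j(t)$, $\nabla_{t,i}=\nabla f_{t,i}(y_i(t))$ and $H_i(0)=\epsilon I$ with $\epsilon>0$. Both algorithms use the update
$$x_i(t+1)=\Pi_{\mathcal X}^{H_i(t)}\big(y_i(t)-\eta_i(t)H_i(t)^{-1}\nabla_{t,i}\big).$$

**Algorithm 1 (Wu and Tian [1]).** The set $\mathcal X$ is compact, and $H_i(t)=H_i(t-1)+\nabla_{t,i}\nabla_{t,i}^T$. The gain is $\eta_i(t)=1/(\beta z_{ii}(t))$, where $z_{ii}(t)=[A(t:0)]_{ii}$.

**Algorithm 2 (exact Hessians).** Here $\mathcal X=\mathbb R^m$ and $H_i(t)=H_i(t-1)+\phi_i(t)\phi_i(t)^T$. The gains are arbitrary deterministic numbers in a compact subset of $(0,\infty)$.

The *effective weight* of agent $i$ is $w_i(t)=\eta_i(t)\pi_i(t+1)$.

*Assumption 4:* For each $i$, the empirical distribution of $w_i(1),\dots,w_i(T)$ converges weakly to a law $\mu_i$.

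Since $z_{ii}(t)\to\pi_i(0)$, this holds on periodic networks for unit gains and for the gains of Algorithm 1. By the ergodic theorem, it also holds for these gains on almost every realization of a stationary ergodic network satisfying Assumption 3.

Let $w_i^-$ and $w_i^+$ be the smallest and largest points in the support of $\mu_i$. Set
$$W=\sum_i\frac{w_i^++w_i^-}2,\qquad \Delta_i=\frac{w_i^+-w_i^-}2,\qquad \Delta=\sum_i\Delta_i,$$
$$p=\max\{\Delta/2,\Delta_1,\dots,\Delta_n\},\qquad q=\Delta-p.$$
The exponent is
$$\boxed{\ \rho=\Lambda-W,\qquad \Lambda=\sqrt{p^2+q^2+pq(\kappa+\kappa^{-1})}=\sqrt{\Delta^2+4pq(S-1)}.\ } \tag{5}$$

### B. AN EXTREMAL MATRIX PROBLEM

Agent $i$ inverts its unweighted curvature $K_i$, while the network responds to a weighted curvature $Q_i$. The average error is therefore driven by a matrix of the form
$$M=\sum_iK_i^{-1}Q_i,\qquad w_i^-K_i\preceq Q_i\preceq w_i^+K_i. \tag{6}$$

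*Lemma 2:* Let $K_i\succ0$ and $\operatorname{cond}(K_i)\le\kappa$. There is $G\succ0$ with $\operatorname{cond}(G)\le\kappa$ such that
$$-v^TGMv\le\rho\|v\|_G^2$$
for all $v$ and all $M$ of the form (6). The matrix $G$ is unchanged if all weights are multiplied by a common factor.

*Proof:* Write $Q_i=\frac12(w_i^++w_i^-)K_i-\Delta_iK_i^{1/2}Z_iK_i^{1/2}$ with $\|Z_i\|\le1$. For any $G\succ0$, let $\kappa_i=\operatorname{cond}(G^{-1/2}K_iG^{-1/2})$. Applying (1) to this matrix and the vector $G^{1/2}v$ gives
$$\begin{aligned}-v^TGMv&\le-W\|v\|_G^2+\sum_i\Delta_i\|K_i^{-1/2}Gv\|\,\|K_i^{1/2}v\|\\&\le\Big(\sum_i\Delta_i\sqrt{S(\kappa_i)}-W\Big)\|v\|_G^2 .\end{aligned}$$
If $p=q$, take $G=I$. The last sum is then at most $\Delta\sqrt S=\Lambda$.

Otherwise, relabel so that $\Delta_1=p>q$, and take $G=K_1^\vartheta$ with $\vartheta\in[0,1]$. Then $\kappa_1\le\kappa^{1-\vartheta}$, and $\kappa_i\le\kappa^{1+\vartheta}$ for $i>1$. With $k=\sqrt\kappa$ and $\sigma=k^\vartheta$, the sum is at most
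$$\tfrac12\big[(pk+q/k)\sigma^{-1}+(p/k+qk)\sigma\big].$$
Choose $\vartheta$ so that $\sigma^2=(pk+q/k)/(p/k+qk)$, which lies in $[1,k^2]$. The bound becomes $\sqrt{(pk+q/k)(p/k+qk)}=\Lambda$. ∎

*Lemma 3:* Suppose $m\ge3$ or $m=n=2$. There are $K_i^\pm\succeq0$ such that $K_i=K_i^-+K_i^+$ has condition number $\kappa$ and
$$M=\sum_iK_i^{-1}(w_i^-K_i^-+w_i^+K_i^+)$$
is diagonalizable over $\mathbb R$. One eigenvalue of $M$ is $-\rho$, and the others are at least $W+\Delta$.

*Proof:* Fix a unit vector $\nu$, and let $\tau_i\perp\nu$ be unit vectors chosen below. With $k=\sqrt\kappa$, put
$$K_i=I+\tfrac{\kappa-1}2(\nu+\tau_i)(\nu+\tau_i)^T,\qquad \psi_i=\tfrac12\big[(k+1)\nu+(k-1)\tau_i\big].$$
Then $K_i^{-1}\psi_i=\frac1{2k}[(k+1)\nu-(k-1)\tau_i]$ and $\psi_i^TK_i^{-1}\psi_i=1$. Hence $K_i^-=\psi_i\psi_i^T$ and $K_i^+=K_i-K_i^-$ are positive semidefinite. With $\bar\tau=\sum_i\Delta_i\tau_i$, we obtain
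$$\begin{aligned}(W+\Delta)I-M&=2\sum_i\Delta_iK_i^{-1}\psi_i\psi_i^T\\&=\Delta(\sqrt S+1)\nu\nu^T+\sqrt{S-1}\,(\nu\bar\tau^T-\bar\tau\nu^T)-(\sqrt S-1)\sum_i\Delta_i\tau_i\tau_i^T.\end{aligned} \tag{7}$$

If $p=q$, no $\Delta_i$ exceeds the sum of the others. The $\Delta_i$ are then the side lengths of a closed, possibly degenerate, planar polygon. We can therefore choose the $\tau_i$ with $\bar\tau=0$. For $n=2$, take $\tau_2=-\tau_1$. The matrix (7) is now symmetric. It has eigenvalue $\Delta+\Lambda$ on $\nu$ and is negative semidefinite on $\nu^\perp$.

If $\Delta_1=p>q$, take $\tau_i=-\tau_1$ for $i>1$. The matrix (7) vanishes on the orthogonal complement of $\operatorname{span}(\nu,\tau_1)$. On that span it equals
$$\Delta I+\begin{pmatrix}\Delta\sqrt S&(p-q)\sqrt{S-1}\\-(p-q)\sqrt{S-1}&-\Delta\sqrt S\end{pmatrix}.$$
Its eigenvalues there are the distinct numbers $\Delta\pm\Lambda$. Since $\Lambda\ge\Delta$, the claim follows. ∎

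### C. THE EXACT REGRET EXPONENT

Under Algorithm 2, the errors satisfy the linear recursion
$$e_i(t+1)=\hat e_i(t)-\eta_i(t)H_i(t)^{-1}\phi_i(t)\big(\phi_i(t)^T\hat e_i(t)-b_i(t)\big). \tag{8}$$
For $h\in(0,1)$, put $t'=\lceil(1+h)t\rceil$ and
$$Q_{i,t}=\frac1{ht}\sum_{s=t}^{t'-1}w_i(s)\phi_i(s)\phi_i(s)^T,\qquad M_t=\sum_iK_i^{-1}Q_{i,t}.$$

*Lemma 4:* Suppose Assumptions 2 and 3 hold. There is $C$, independent of $h$, such that for $t\ge t_0(h)$ every noise-free solution of (8) on $[t,t']$ satisfies
$$\|e_i(s)-\bar e(t)\|\le C(\lambda^{s-t}+h)|e(t)|\qquad(t\le s\le t'), \tag{9}$$
$$\|e_i(t')-(I-hM_t)\bar e(t)\|\le Ch^2|e(t)|. \tag{10}$$

*Proof:* Since $H_i(s)/s\to K_i$, we have $\|u_i(s)\|\le C|e(s)|/s$. Thus $|e(s)|\le C|e(t)|$ on the block. For $t\ge1/h$, (3) and (4) give (9), and the same bound holds for $\hat e_i(s)$.

Summing (3) over the block gives
$$\bar e(t')=\bar e(t)-\sum_{s=t}^{t'-1}\sum_iw_i(s)H_i(s)^{-1}\phi_i(s)\phi_i(s)^T\hat e_i(s).$$
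Replacing $\hat e_i(s)$ by $\bar e(t)$ costs at most $C(t^{-1}+h^2)|e(t)|$. Replacing $H_i(s)^{-1}$ by $K_i^{-1}/t$ costs $(Ch^2+o(1))|e(t)|$ as $t\to\infty$. Finally, (4) gives $\|e_i(t')-\bar e(t')\|=o(1)|e(t)|$. ∎

*Theorem 1:* Suppose Assumptions 1, 3 and 4 hold, and consider Algorithm 2.

a) For all $\kappa$-admissible regressors, all initial points and every $\rho'>\rho$,
$$\mathbb ER_T=O(\log T+T^{1+2\rho'}).$$
In particular, $\mathbb ER_T=O(\log T)$ if $\rho<-1/2$.

b) Suppose $m\ge3$ or $m=n=2$. For every $\rho'<\rho$, there are $\kappa$-admissible regressors and initial points such that $\mathbb ER_T\ge cT^{1+2\rho'}$ for all large $T$.

In these dimensions, the supremum over instances of $\limsup_T\log(1+\mathbb ER_T)/\log T$ is therefore $\max\{0,1+2\rho\}$.

*Proof of a):* By decreasing $\rho'$ if necessary, assume $\rho'\ne-1/2$. The unweighted block averages of $\phi_i\phi_i^T$ tend to $K_i$. For each $\delta>0$, the times with $w_i(s)\notin[w_i^--\delta,w_i^++\delta]$ have density zero. Hence $M_t$ is within $o(1)$ of a matrix of the form (6).

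Lemma 2 and (10) now give, for small fixed $h$ and all large $t$,
$$\max_i\|e_i(t')\|_G\le(1+h\rho+Ch^2)\max_i\|e_i(t)\|_G\le(t'/t)^{\rho'}\max_i\|e_i(t)\|_G$$
for noise-free solutions. We chain these blocks. The early rounds and one incomplete block cost only a constant factor, so $|e(t)|\le C(t/s)^{\rho'}|e(s)|$ for all $t\ge s\ge1$.

The noise at time $s$ enters (8) with a coefficient of size $O(1/s)$. By independence,
$$\mathbb E\|e_i(t)\|^2\le Ct^{2\rho'}\Big(1+\sum_{s\le t}s^{-2-2\rho'}\Big)\le C(t^{2\rho'}+t^{-1}).$$
Substitution into (2) proves a).

*Proof of b):* **Step 1: the regressors.** Take $K_i^\pm$ and $M$ from Lemma 3, and fix a small $\delta>0$.

If $\Delta_i>0$, let $E_i^\pm=\{t:|w_i(t)-w_i^\pm|\le\delta\}$. For all small $\delta$ outside a countable set, these sets are disjoint and have positive densities. If $\Delta_i=0$, split the density-one set $\{t:|w_i(t)-w_i^+|\le\delta\}$ into its odd and even elements to obtain $E_i^\pm$.

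Write $K_i^\pm=\frac1m\sum_{l=1}^mv_lv_l^T$. Along $E_i^\pm$, let $\phi_i(t)$ cycle through the vectors $v_l/\sqrt{\operatorname{dens}(E_i^\pm)}$. At all other times, put $\phi_i(t)=0$. These regressors are $\kappa$-admissible, and $\limsup_t\|M_t-M\|\le n\kappa\delta$.

**Step 2: a noise-free solution.** In this step, norms refer to an inner product in which $M$ has an orthonormal eigenbasis. This inner product does not depend on $\delta$. Given $\omega>0$, choose $\delta$, then $h$, then $t_0$ so that (10) yields
$$\|e_i(t')-(I-hM)\bar e(t)\|\le\omega h|e(t)|\qquad(t\ge t_0).$$
Take $2\omega<\rho-\rho'$. If $\Delta>0$, also take $4\omega\le\Lambda+\Delta$.

Let $\xi(t)$ and $\zeta(t)$ be the norms of the components of $\bar e(t)$ in the eigenspace of $-\rho$ and in its orthogonal complement. Suppose $\zeta(t)\le\xi(t)$ and $|e(t)|\le2\xi(t)$. For small $h$,
$$\begin{aligned}\xi(t')&\ge(1+h\rho-2\omega h)\xi(t),\\ \zeta(t')&\le\big(1+h\rho-h(\Lambda+\Delta)+2\omega h\big)\xi(t),\\ |e(t')|&\le\big(\sqrt2(1+h\rho)+2\omega h\big)\xi(t).\end{aligned}$$
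Both conditions therefore hold again at $t'$. When $\Delta=0$, the first is automatic, because $M=WI$ and $\zeta=0$.

Let $Mv=-\rho v$ with $v\neq0$, and let $e^\circ$ be the noise-free solution with $e_i^\circ(t_0)=v$ for all $i$. Along $t_{j+1}=t_j'$, it satisfies $\xi(t_j)\ge ct_j^{\rho'}$. By (9) and $K_1\succ0$, for small $h$ and large $j$,
$$\sum_{s=t_j}^{t_{j+1}-1}\big(\phi_1(s)^Te_1^\circ(s)\big)^2\ge(ch\,t_j-Ch^3t_j-C)\,\xi(t_j)^2\ge c't_j^{1+2\rho'}. \tag{11}$$
Here $c$ and $C$ in the middle expression do not depend on $h$.

**Step 3: random noise.** Start every agent at $\theta+v$. By (8), $\phi_1(s)^Te_1(s)$ is an affine function of the noises. Its second moment is the sum of the squares of its coefficients, including the constant term.

Substitute into this affine function the numbers $b_i(t)=\phi_i(t)^Tv$ for $t<t_0$, and zero afterwards. Every gradient before $t_0$ then vanishes, so the resulting trajectory is $e^\circ$. Cauchy–Schwarz gives
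$$\big(\phi_1(s)^Te_1^\circ(s)\big)^2\le\Big(1+\sum_{t<t_0}\sum_i(\phi_i(t)^Tv)^2\Big)\,\mathbb E\big(\phi_1(s)^Te_1(s)\big)^2.$$
Apply (11) to the last complete block before $T$, and use (2). ∎

### D. THE ALGORITHM OF WU AND TIAN

Algorithm 1 is nonlinear, since its matrices depend on its iterates and it projects. Suppose the network is periodic. Then $\pi(t)$ is periodic, and
$$w_i(t)=w_i^0(t)+O(\lambda^t),\qquad w_i^0(t)=\frac{\pi_i(t+1)}{\beta\pi_i(0)}.$$
Consequently $\rho=\rho_1/\beta$, where $\rho_1$ depends only on the network and on $\kappa$.

If the regressors are periodic too, let $P$ be a common period. Write $M(t)=\sum_iw_i^0(t)K_i^{-1}\phi_i(t)\phi_i(t)^T$, and let $M$ be its average over a period. This $M$ has the form (6).

*Lemma 5:* Suppose Assumptions 1–3 hold, the regressors are periodic, and Algorithm 1 is used. There are increasing events $\mathcal E_t$, with $\Pr(\mathcal E_t^c)=O(t^{-2})$, such that the following hold on $\mathcal E_t$ for large $t$, with deterministic constants. For $s\ge t/2$,
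$$\frac{H_i(s)}s=K_i+\frac1s\sum_{l\le s}\big(\phi_i(l)^T\hat e_i(l)\big)^2\phi_i(l)\phi_i(l)^T+O(s^{-0.4}). \tag{12}$$
For $s\ge t$,
$$\|e_i(s)-\bar e(s)\|+\|\bar e(s+1)-\bar e(s)\|\le\frac Cs,\qquad\|H_i(s)^{-1}-H_i(s-1)^{-1}\|\le\frac C{s^2}. \tag{13}$$

*Proof:* Given the past, $\nabla_{l,i}\nabla_{l,i}^T$ has mean $(1+(\phi_i^T\hat e_i)^2)\phi_i\phi_i^T$. The deviations from this mean are bounded martingale differences. Let $\mathcal E_t$ be the event that their partial sums up to time $s$ have norm at most $s^{0.6}$, for all $i$ and all $s\ge t/2$. Azuma's inequality, applied entrywise, gives the probability bound, and (12) follows.

The middle term of (12) is bounded and positive semidefinite. Hence $csI\preceq H_i(s)\preceq CsI$, which gives the second bound in (13). Since $y_i(s)\in\mathcal X$ and the projection is nonexpansive in the $H_i(s)$-norm, we also have $\|u_i(s)\|\le C/s$ for $s\ge t/2$. The first bound follows from (3) and (4). ∎

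*Theorem 2:* Suppose Assumptions 1 and 3 hold, the network is periodic, and Algorithm 1 is used with any $\epsilon>0$ and any initial points.

a) Let $\rho_1<0$. For any periodic $\kappa$-admissible regressors, there are $G\succ0$ and $r_0>0$ with the following property. If
$$\mathcal X=\{x:\|x-x_0\|_G\le r\},\quad 0<r\le r_0,\quad\|\theta-x_0\|_G\le\frac r{2\kappa^2},\quad0<\beta<|\rho_1|,$$
then $\mathbb ER_T=O(\log T)$.

b) Let $\rho_1>0$, and suppose $m\ge3$ or $m=n=2$. There are periodic $\kappa$-admissible regressors such that, for every compact convex $\mathcal X$ with $\theta$ in its interior and every $\beta\in(0,1/2]$,
$$\limsup_{T\to\infty}R_T/T>0\quad\text{almost surely.}$$

*Proof of a):* Take $G$ from Lemma 2. Work on $\mathcal E_t$ for large $t$, with $t\le s<t+P$. By (12), if $r_0$ is small, then
$$\operatorname{cond}(H_i(s))\le2\kappa,\qquad\|tH_i(s-1)^{-1}-K_i^{-1}\|\le C_1r^2,$$
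where $C_1$ does not depend on $r$, $\beta$ or $\epsilon$.

We first show that projection does not increase the $G$-distance to $\theta$. Write $H=H_i(s)$. If $\tilde x\notin\mathcal X$ projects to $x$, then $\|x-x_0\|_G=r$ and $\tilde x=x+aH^{-1}G(x-x_0)$ for some $a\ge0$. The matrix $J=G^{1/2}H^{-1}G^{1/2}$ has condition number at most $2\kappa^2$, so
$$(x-\theta)^TGH^{-1}G(x-x_0)\ge\lambda_{\min}(J)r^2-\lambda_{\max}(J)\frac{r^2}{2\kappa^2}\ge0.$$
Expanding the square gives $\|\tilde x-\theta\|_G\ge\|x-\theta\|_G$.

Let $V(s)=\sum_i\pi_i(s)\|e_i(s)\|_G^2$. Convexity, Lemma 1 and (13) give
$$V(s+1)\le V(s)-2\sum_iw_i(s)\,\hat e_i^TGH_i(s-1)^{-1}\phi_i\,(\phi_i^T\hat e_i-b_i)+O(t^{-2}),$$
where $\hat e_i,\phi_i,b_i$ are evaluated at time $s$. Sum over one period. By (13), the terms in these sums without $b_i$ contribute at most
$$-\frac{2P}t\bar e(t)^TGM\bar e(t)+\frac{PC_2r^2}{\beta t}\|\bar e(t)\|_G^2+O(t^{-2}),$$
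with $C_2$ independent of $r$, $\beta$ and $\epsilon$. Choose $C_2r_0^2\le|\rho_1|$. By Lemma 2, the contribution is at most $(P\rho/t)\|\bar e(t)\|_G^2+O(t^{-2})$. Also, $V(t)=\|\bar e(t)\|_G^2+O(t^{-2})$.

The terms containing $b_i$ have mean zero on the whole probability space. All terms are bounded, so $\mathcal E_t^c$ contributes $O(t^{-2})$ in expectation. Therefore
$$\mathbb EV(t+P)\le(1+P\rho/t)\,\mathbb EV(t)+Ct^{-2}.$$
Since $\rho<-1$, induction gives $\mathbb EV(t)=O(1/t)$. Now apply (2).

*Proof of b):* Use Step 1 of the proof of Theorem 1 b), with $w_i^0$ in place of $w_i$ and $\delta=0$. The regressors are periodic and independent of $\beta$, and their matrix $M$ is that of Lemma 3. We use only that $M$ is diagonalizable, with one eigenvalue $-\rho<0$ and all others at least $2$. The last property holds because $W+\Delta=\sum_iw_i^+\ge n/\beta$.

Almost surely, $\mathcal E_t$ occurs for all large $t$. Constants in the pathwise estimates below may depend on the path.

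**Step 1: reduction to non-convergence.** Suppose $\|\bar e(t)\|\ge r>0$ for infinitely many $t$. By (13), $\|e_1(s)-\bar e(t)\|\le C(h+1/t)$ on $[t,(1+h)t]$. For small fixed $h$, each such block contributes at least $ct$ to the first sum in (2). The martingale in (2) has bounded increments, so it is almost surely $o(T)$. It thus suffices to show that $\Omega=\{\bar e(t)\to0\}$ has probability zero.

On $\Omega$, the projections are eventually inactive, and (12) gives $H_i(t)/t\to K_i$. By (3) and (13),
$$\bar e(t+1)=\bar e(t)-\frac{M(t)+D(t)}t\,\bar e(t)+N(t)+O(t^{-2}), \tag{14}$$
where
$$D(t)=t\sum_iw_i(t)H_i(t-1)^{-1}\phi_i(t)\phi_i(t)^T-M(t)\to0,$$
$$N(t)=\sum_iw_i(t)H_i(t-1)^{-1}\phi_i(t)b_i(t).$$

We use the following fact for $a\ge1$. On the event that martingale differences $X(t)$ have conditional second moments $O(t^{-2a})$, almost surely
$$\sum_{s\ge t}X(s)=O(t^{0.6-a}). \tag{15}$$
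Indeed, $\sum_tt^{a-0.6}X(t)$ has summable conditional variances on that event, so it converges there. Summation by parts gives (15).

**Step 2: convergence forces a rate.** Put $g_k=\bar e(kP)+\sum_{s\ge kP}N(s)$. On $\Omega$, (14) and (15) with $a=1$ give $g_k\to0$ and
$$g_{k+1}=g_k-k^{-1}(M+o(1))g_k+O(k^{-1.4}).$$
Use an inner product in which $M$ has an orthonormal eigenbasis. Let $\xi_k$ be the norm of the component of $g_k$ in the eigenspace of $-\rho$. Let $\zeta_k$ be the norm of the remaining component, plus $Lk^{-0.4}$. With $\omega=\min\{\rho/3,0.02\}$ and $L$ large enough, for all large $k$,
$$\begin{aligned}\xi_{k+1}&\ge(1+\rho/k)\xi_k-(\omega/k)(\xi_k+\zeta_k),\\ \zeta_{k+1}&\le(1-0.39/k)\zeta_k+(\omega/k)(\xi_k+\zeta_k).\end{aligned}$$
If $\xi_k\ge\zeta_k$ for some such $k$, then $\xi_{k+1}\ge\xi_k\ge\zeta_{k+1}$. By induction, $\xi_k$ would stay bounded away from zero, contradicting $g_k\to0$.

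Hence eventually $\xi_k<\zeta_k$ and $\zeta_{k+1}\le(1-0.35/k)\zeta_k$. Together with (13), this gives $|e(t)|=O(t^{-0.35})$ on $\Omega$.

**Step 3: this rate would predict future noise.** By (12), we now have $H_i(t)/t-K_i=O(t^{-0.4})$ and $D(t)=O(t^{-0.4})$ on $\Omega$. Let
$$N^0(t)=\frac1t\sum_iw_i^0(t)K_i^{-1}\phi_i(t)b_i(t).$$
By (15) with $a=1.4$, the tail sums of $N-N^0$ are $O(t^{-0.8})$ on $\Omega$. Choose $\ell\ne0$ with $\ell^TM=-\rho\ell^T$, and set
$$F_k=\ell^T\Big(\bar e(kP)+\sum_{s\ge kP}\big(N(s)-N^0(s)\big)\Big),\qquad Z_k=\sum_{t=kP}^{kP+P-1}\ell^TN^0(t).$$
On $\Omega$, (14) yields $F_{k+1}=(1+\rho/k)F_k+Z_k+O(k^{-1.75})$, and $F_k\to0$. Solving backwards gives
$$\ell^T\bar e(kP)+U_k=O(k^{-0.75}),\qquad U_k=\sum_{j\ge k}Z_j\prod_{l=k}^j(1+\rho/l)^{-1}. \tag{16}$$

On the whole probability space, the $Z_j$ are independent, centered and bounded by $C/j$. Their variances are at least $c/j^2$, because $(\ell^TK_i^{-1}\phi_i(t))^2$ sums over a period to $P\ell^TK_i^{-1}\ell>0$. The products in (16) are of order $(k/j)^\rho$. Thus $U_k$ has variance of order $1/k$, and its summands are $O(1/k)$.

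By the Lindeberg theorem, $U_k$ divided by its standard deviation tends in law to a standard normal variable. Moreover, $U_k$ is independent of $\bar e(kP)$. Hence
$$\Pr\big(|\ell^T\bar e(kP)+U_k|\le k^{-0.6}\big)\le\sup_x\Pr\big(|U_k-x|\le k^{-0.6}\big)\to0.$$
By (16), the events on the left occur for all large $k$, almost surely on $\Omega$. Fatou's lemma gives $\Pr(\Omega)=0$. ∎

*Remark 1:* Part b) contradicts [1, Theorem 3]. Our losses are Lipschitz and $\alpha$-exp-concave on $\mathcal X$ for some $\alpha\le1$, and [1] prescribes $\beta\le\alpha/2$. By (12), the Newton matrices almost surely have bounded condition numbers and linearly growing traces, as the constants in [1] require. One invalid step there is equation (16), which replaces the $H_i$-norm of agent $j$'s error by its $H_j$-norm.

### E. THE STABILITY REGION

*Corollary 1:* Suppose Assumptions 3 and 4 hold.

a) If $w_i^+\le\chi w_i^-$ for all $i$, then $\rho<0$ whenever
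$$\Big(\frac{\chi-1}{\chi+1}\Big)^2+\Big(\frac{\kappa-1}{\kappa+1}\Big)^2<1.$$
If the left side exceeds one, some periodic two-agent network has $w_i^+=\chi w_i^-$ and $\rho>0$, both for unit gains and for the gains of Algorithm 1.

b) Consider a periodic network with either of these gains. If the matrices $A(t)$ have a common stochastic left eigenvector, then $\rho<0$ for all $\kappa$. Otherwise $q>0$, and $\rho>0$ exactly when
$$\kappa+\frac1\kappa>2+\frac{(\sum_iw_i^-)(\sum_iw_i^+)}{pq}. \tag{17}$$

*Proof:* For a), we have $\Lambda\le\Delta\sqrt S$ and $\Delta\le W(\chi-1)/(\chi+1)$. The first claim follows from $1/S=1-((\kappa-1)/(\kappa+1))^2$. For the second, let both rows of $A(t)$ be equal and cycle through
$$(1,1)/2,\qquad(\chi,1)/(1+\chi),\qquad(1,\chi)/(1+\chi),$$
starting at $t=0$. Then $\pi(t)$ is the common row, and both inequalities are equalities.

For b), Lemma 1 shows that a common stochastic left eigenvector exists exactly when $\pi(t)$ is constant. In that case $\rho=-W$. Otherwise at least two coordinates of $\pi(t)$ vary, since the coordinates sum to one, and so $q>0$. Inequality (17) is $\Lambda^2>W^2$ rearranged. ∎

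*Remark 2:* The factor $1/z_{ii}(t)$ converges, so it does not change $w_i^+/w_i^-$. A deliberately unequal rescaling does help Algorithm 2. Since $\Lambda\le p+q(\kappa+\kappa^{-1})/2$, multiplying the gain of agent 1 by a large factor $a$ gives $\rho\le-aw_1^-+O(1)$. Theorem 1 then gives logarithmic expected regret.

## IV. NUMERICAL EXAMPLE

The numbers below are evaluations of the formulas, not simulations. Let $m=n=2$, and let the two sensors take turns listening to each other:
$$A(t)=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix}\ (t\text{ even}),\qquad A(t)=\begin{pmatrix}1&0\\1/2&1/2\end{pmatrix}\ (t\text{ odd}).$$
Then $\pi(t)=(1/3,2/3)^T$ for even $t$, and $\pi(t)=(2/3,1/3)^T$ for odd $t$.

For Algorithm 2 with unit gains, (5) gives $\rho=\sqrt S/3-1$.

| $\kappa$ | 4 | 9 | 25 | 49 |
|---|---|---|---|---|
| $\rho$ | $-7/12$ | $-4/9$ | $-2/15$ | $4/21$ |
| Worst-case regret exponent | $0$ (logarithmic) | $1/9$ | $11/15$ | $29/21$ |

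An exponent above one is possible because Algorithm 2 is unconstrained.

For Algorithm 1, we have $\beta w_1^0\in\{1,2\}$ and $\beta w_2^0\in\{1/2,1\}$. By (17), the critical condition number is $19+6\sqrt{10}\approx37.97$. Take
$$\phi_1(t)=(7,\,(-1)^t)^T,\qquad\phi_2(t)=(1,\,-7(-1)^t)^T,$$
so that $\kappa=49$. Then
$$M=\frac1{4\beta}\begin{pmatrix}9&51/7\\99/7&9\end{pmatrix},$$
with eigenvalues approximately $-0.288/\beta$ and $4.788/\beta$.

The proof of Theorem 2 b) applies to these regressors. For every $\beta\le1/2$ and every compact convex $\mathcal X$ with $\theta$ in its interior, the regret is almost surely not sublinear. Yet either sensor alone could estimate $\theta$ by least squares with mean-square error $O(1/t)$.

## V. CONCLUSION

Private Newton matrices and oscillating influence can destabilize estimation even when all sensors measure the same parameter. For admissible regressors in the stated dimensions, formula (5) gives the exact worst-case regret exponent of the exact-Hessian method. On periodic networks, its sign separates failure of the algorithm of [1] from logarithmic regret on small ellipsoids. In those dimensions, the bound of [1] fails on every periodic network whose matrices have no common stochastic left eigenvector. The exact exponent for $m=2$ and $n\ge3$, and the stability region of Algorithm 1 on large decision sets, are not determined here.
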